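# A Short Proof of Safe and Sharp Coverage for Empirical Bernstein Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Honest inference on a regression function calls for short intervals whose coverage is uniform over a smoothness class. Yuan, Klaassen and Dette (2026) construct empirical Bernstein intervals of minimax length around a local polynomial estimator with a data-driven bandwidth. Their main theorem bounds the undercoverage by $o(n^{-2S/(2S+1)})$, and by an exponentially small term for sub-Gaussian errors. We give a short proof of a stronger statement. The radius is so wide that the limiting miss probability is below half the nominal level. This fixed margin absorbs every error probability that tends to zero, so no rates of convergence are needed. The proof uses two elementary lemmas and treats interior and boundary points together. It identifies the exact limiting coverage and shows that the undercoverage is zero for all large $n$. Moments of any order above two suffice.

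## 1 Introduction

A confidence interval for the value $m(0)$ of a regression function is *honest* if its coverage guarantee is uniform over a prescribed class of functions. Yuan, Klaassen and Dette (2026), henceforth YKD, build such intervals by adding a bias allowance to a Bernstein-type deviation bound and minimizing the sum over the bandwidth. They estimate the unknown variance, and hence the bandwidth, from the same sample. The result is the *empirical Bernstein confidence interval* (EBCI).

**Our objectives.** Let $\Theta_n$ be the class of functions with $S$-th order local smoothness defined in Section 3, and fix $\alpha\in(0,1)$. We reprove the main result of YKD: their Theorem 1, with their Corollary 1 and Proposition 2. It asserts two properties of the one- and two-sided EBCIs.

**G1. Safety.** The coverage satisfies
$$\inf_{m\in\Theta_n}\mathbb P\big(m(0)\in \mathrm{CI}\big)\ge 1-\alpha-\mathrm{CE}_n,\qquad \mathrm{CE}_n=o\big(n^{-2S/(2S+1)}\big).$$
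For sub-Gaussian errors, $\mathrm{CE}_n=O(e^{-n^\kappa})$ for some $\kappa>0$.

**G2. Sharpness.** The radius, multiplied by $n^{S/(2S+1)}$, converges in probability to a positive constant.

The original proof keeps each exceptional probability below the rate in G1. It has twelve steps and draws on eight technical lemmas and their boundary versions. Its tools include truncation, scalar and matrix concentration inequalities, union bounds over the bandwidth grid, and a uniform bound for the leave-one-out fit.

**Our contributions.**

**C1.** We prove G1 and G2 in four steps from two short lemmas, without any of those tools. The only results cited in the proof are four classical facts, stated in Appendix A.

**C2.** We find the exact limiting coverage. It exceeds $1-\alpha/2$, so G1 holds with $\mathrm{CE}_n=0$ for all large $n$.

**C3.** We weaken the assumptions. The moment order $\varsigma>4+1/S$ becomes $\varsigma>2$, and sub-Gaussianity is not needed. The design density and the variance function need only be continuous and positive at $0$.

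**Literature Review.** The interval and its bandwidth rule are due to YKD. They build on the bias-aware intervals of Armstrong and Kolesár (2020), whose honesty is also derived from a normal limit. It is well known that Bernstein bounds are conservative relative to that limit; see, for example, Austern and Mackey (2022). YKD themselves use a fixed margin in probability to absorb one $o(1)$ term, in the proof of their density result (their Theorem 4). Here the margin absorbs every error term in the regression problem.

Boente and Fraiman (1995) and Martins-Filho and Saraiva (2012) show that a consistent random bandwidth preserves asymptotic normality. They consider a fixed regression function, so we prove the uniform version needed here directly, by the maximal-inequality argument associated with Anscombe (1952). Controlling kernel sums through the empirical distribution function and integration by parts is the method of Nadaraya (1965). The passage from Gram matrices to bounds on the weights and the bias is standard (Tsybakov, 2009, Section 1.6).

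## 2 From the Bernstein Radius to a Gaussian Tail

Fix a tail level $t\in(0,1)$ and a bias budget $\eta>0$. Let $C_V/(nh)$ be the asymptotic variance of the estimator at bandwidth $h$. The oracle radius of YKD is the minimum over $h$ of
$$\sqrt{2\log(1/t)\,C_V/(nh)}+\eta h^S .$$
The minimizer, and the standard deviation there, are
$$h^*=\Big(\frac{2\log(1/t)\,C_V}{4S^2\eta^2n}\Big)^{\frac1{2S+1}},\qquad \sigma_n=\sqrt{\frac{C_V}{nh^*}} .$$
They satisfy $2S\eta (h^*)^S=\sqrt{2\log(1/t)}\,\sigma_n$. The oracle radius is therefore
$$(2S+1)\,\eta\,(h^*)^S=c_t\,\sigma_n,\qquad c_t:=\Big(1+\frac1{2S}\Big)\sqrt{2\log(1/t)} .\tag{1}$$

Let $\Phi$ be the standard normal distribution function. For $c\ge0$,
$$1-\Phi(c)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-(c+u)^2/2}\,du\le \tfrac12e^{-c^2/2}.$$
Hence
$$1-\Phi(c_t)\le \tfrac12\,t^{(1+1/(2S))^2}<\frac t2 .\tag{2}$$

Over $\Theta_n$ the bias is $o(h^S)$, which at $h^*$ is negligible relative to $\sigma_n$. So the miss probability should tend to $1-\Phi(c_t)$. If it does so uniformly in $m$, however slowly, then by (2) it eventually stays below $t$, and G1 needs no remainder. Our task is thus to prove that the variance estimator is consistent and that the estimator is asymptotically normal at the selected bandwidth.

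## 3 Empirical Bernstein Calibration for Local Polynomial Regression

We observe independent pairs $(X_i,Y_i)$, $1\le i\le n$, with
$$Y_i=m(X_i)+V^{1/2}(X_i)\,\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid X_i]=0,\qquad \mathbb E[\varepsilon_i^2\mid X_i]=1 .$$
Fix an integer $S\ge1$ and put
$$g=n^{-1/(2S+1)},\qquad b=n^{-1/3}\le g,\qquad \psi_n=g\log n .$$

**Assumption 1.** The $X_i$ have a common density $f$ on $\mathcal X$, where $\mathcal X=[-1,1]$ (interior case) or $\mathcal X=[0,1]$ (boundary case). The density is continuous at $0$, and $f(0)>0$.

**Assumption 2.** Fix $M_S>0$ and a nondecreasing function $r_S\ge0$ with $r_S(u)\to0$ as $u\downarrow0$. The function $m$ belongs to the class $\Theta_n$ of functions whose Taylor polynomial $p_m$ of order $S$ at $0$ satisfies
$$|m(x)-p_m(x)|\le M_S\,r_S(|x|)\,|x|^S\qquad (x\in\mathcal X,\ |x|\le\psi_n).$$
The function $V$ is continuous at $0$, and $V(0)>0$.

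**Assumption 3.** There are constants $\varsigma>2$ and $E_\varsigma<\infty$ such that $\mathbb E[|\varepsilon_i|^\varsigma\mid X_i]\le E_\varsigma$ almost surely, for all $i$ and $n$.

Each assumption is implied by its counterpart in YKD, and $\Theta_n$ is their class $\Theta_0(M_S,r_S,\psi_n)$.

The kernel $K$ is nonnegative, Lipschitz on $[-1,1]$ and zero elsewhere. It may jump at $\pm1$. Let $q(u)=(1,u,\dots,u^S)^\top$ and $\mathbf e_0=(1,0,\dots,0)^\top$. For $k=1,2$, set
$$G_k(x,h)=\frac1{nh}\sum_{j=1}^n (K^kqq^\top)\Big(\frac{X_j-x}h\Big),\qquad \Gamma_k=\int_{\mathcal X}(K^kqq^\top)(u)\,du .$$
As in YKD, $\Gamma_1$ is assumed nonsingular. The local polynomial estimator (Fan and Gijbels, 1996) is
$$\hat m_h(x)=\sum_{j=1}^nW_{jh}(x)Y_j,\qquad W_{jh}(x)=\frac1{nh}\,\mathbf e_0^\top G_1(x,h)^{-1}(Kq)\Big(\frac{X_j-x}h\Big).$$
We write $\hat m_{-i}$ for this estimator with bandwidth $b$, computed without observation $i$. When the required matrix is singular, an estimator may be defined arbitrarily.

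The variance constant is
$$C_V=\frac{V(0)}{f(0)}\,\mathbf e_0^\top\Gamma_1^{-1}\Gamma_2\Gamma_1^{-1}\mathbf e_0=\frac{V(0)}{f(0)}\int_{\mathcal X}\big(K(u)\,\mathbf e_0^\top\Gamma_1^{-1}q(u)\big)^2du .$$
It is positive because the function being squared has integral one over $\mathcal X$.

### 3.1 The Fixed-$\eta$ EBCI

Given $t\in(0,1)$ and $\eta>0$, YKD select the bandwidth in two stages.

1. Compute
$$\hat C_V=ng\sum_{i=1}^nW_{ig}^2(0)\big(Y_i-\hat m_{-i}(X_i)\big)^2,\qquad \hat h(t)=\Big(\frac{2\log(1/t)\,\hat C_V}{4S^2\eta^2n}\Big)^{\frac1{2S+1}} .$$
2. Let $\tilde h(t)$ be the point nearest to $\hat h(t)$, the smaller one in case of a tie, in the grid
$$\mathcal H_n=\big\{jg(\log n)^{-4}:1\le j\le\lfloor(\log n)^5\rfloor\big\}.$$

With $\xi_n=(\log n)^{-3}$, their radius is
$$\hat r_\eta(t)=(2S+1)(1+\xi_n)\,\eta^{\frac1{2S+1}}\Big(\frac{2\log(1/t)\,\hat C_V}{4S^2n}\Big)^{\frac S{2S+1}}=(1+\xi_n)(2S+1)\,\eta\,\hat h(t)^S .\tag{3}$$

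**Proposition 1.** *Under Assumptions 1–3, $\hat C_V\to C_V$ in probability, uniformly over $m\in\Theta_n$.*

By (3), this gives G2.

**Theorem 1 (coverage of the fixed-$\eta$ EBCI).** *Let Assumptions 1–3 hold, and fix $\alpha\in(0,1)$ and $\eta>0$. Uniformly over $m\in\Theta_n$, both*
$$\mathbb P\big(m(0)\le\hat m_{\tilde h(\alpha)}(0)+\hat r_\eta(\alpha)\big)\quad\text{and}\quad \mathbb P\big(m(0)\ge\hat m_{\tilde h(\alpha)}(0)-\hat r_\eta(\alpha)\big)$$
*converge to $\Phi(c_\alpha)$. There is an $n_0$ such that both are at least $1-\alpha/2$ for all $n\ge n_0$ and all $m\in\Theta_n$.*

**Corollary 1.** *Under the same assumptions,*
$$\mathbb P\Big(m(0)\in\big[\hat m_{\tilde h(\alpha/2)}(0)\pm\hat r_\eta(\alpha/2)\big]\Big)\longrightarrow 2\Phi(c_{\alpha/2})-1$$
*uniformly over $m\in\Theta_n$. The infimum of this probability over $\Theta_n$ is at least $1-\alpha/2$ for all large $n$.*

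Thus G1 holds with a sequence $\mathrm{CE}_n$ that equals $1$ for finitely many $n$ and $0$ afterwards. Such a sequence is $o(n^{-2S/(2S+1)})$, and it is $O(e^{-n^\kappa})$ for every $\kappa>0$. This proves Theorem 1 and Corollary 1 of YKD in full, including the sub-Gaussian assertions. For $S=2$ and $\alpha=0.05$, the limiting coverage is about $0.9989$ for a one-sided interval and $0.9993$ for the two-sided interval.

**Remark 1.** YKD leave $K\ge0$ implicit: their Lemma E.3 applies a matrix Chernoff bound, which needs positive semidefinite summands. We use the sign of $K$ only to invert the leave-one-out Gram matrices near a boundary. In the interior case our proof also covers signed kernels. In the boundary case it covers them whenever $\int_{-\tau}^1Kqq^\top$ is nonsingular for all $\tau\in[0,1]$.

### 3.2 The $\eta$-free EBCI

The same estimates also give Theorem 2 of YKD, without their condition $d_n/\sqrt{\log n}\to\infty$. This result is not used for Theorem 1.

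**Theorem 2 (coverage of the $\eta$-free EBCI).** *Let Assumptions 1–3 hold, and let $d_n\to\infty$ be deterministic. Define*
$$\hat C_{V,0}=ng\sum_{i=1}^nW_{ig}^2(0)\big(Y_i-\hat m_g(0)\big)^2,\qquad \hat r(t)=d_n\Big(\frac{2\log(1/t)\,\hat C_{V,0}}n\Big)^{\frac S{2S+1}} .$$
*Then $\inf_{m\in\Theta_n}\mathbb P\big(|\hat m_g(0)-m(0)|\le\hat r(t)\big)\to1$ for every fixed $t\in(0,1)$.*

In particular, the one- and two-sided $\eta$-free intervals satisfy G1 with $\mathrm{CE}_n=0$ for all large $n$.

## 4 Conclusions

The fast remainders in G1 follow from the strict inequality (2). Once that inequality is used, it suffices to control the variance estimator, the selected bandwidth and the bias in probability.

The argument also shows what the guarantee means. At a fixed level the intervals overcover in the limit, and the order of the remainder does not measure their accuracy at a given sample size. As in the original proof, the threshold $n_0$ depends on the model, including $M_S$ and $r_S$, and is not made explicit.

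## Appendix A: Proof of Results in Section 3

We use four classical facts. In F2–F4 the summands are independent and centered.

- **F1** (Dvoretzky–Kiefer–Wolfowitz; Massart, 1990). If $F_n$ is the empirical distribution function of $n$ independent draws from $F$, then $\mathbb P(\|F_n-F\|_\infty>\epsilon)\le2e^{-2n\epsilon^2}$.
- **F2** (von Bahr and Esseen, 1965, Theorem 2). For $1\le p\le2$, $\mathbb E|\sum_iU_i|^p\le2\sum_i\mathbb E|U_i|^p$.
- **F3** (Doob; Durrett, 2019, Section 4.4). $\mathbb E\max_k(\sum_{i\le k}U_i)^2\le4\sum_i\mathbb EU_i^2$.
- **F4** (Lyapunov; a case of van der Vaart, 1998, Proposition 2.27). If $\sum_i\operatorname{Cov}(U_{ni})\to\Sigma$ and $\sum_i\mathbb E\|U_{ni}\|^\varsigma\to0$ for some $\varsigma>2$, then $\sum_iU_{ni}\Rightarrow\mathcal N(0,\Sigma)$.

**Proof of Proposition 1, Theorem 1 and Corollary 1.**

**Step 1 (Fixing the design).** Put $\zeta_i=V^{1/2}(X_i)\varepsilon_i$. Given the design $(X_1,\dots,X_n)$, the $\zeta_i$ are independent and centered, with variance $V(X_i)$ and $\mathbb E|\zeta_i|^\varsigma\le E_\varsigma V(X_i)^{\varsigma/2}$. We discard the null set of designs for which this fails. Call a remaining design *regular* if
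$$\|F_n-F\|_\infty\le n^{-2/5},$$
where $F$ is the distribution function of $X_1$. By F1, the design is regular with probability tending to one.

Each limit to be proved says that a probability converges uniformly in $m$. It suffices to prove it conditionally on the design, along an arbitrary sequence of regular designs and functions $m=m_n\in\Theta_n$. Indeed, convergence along all such sequences is uniform convergence, and integrating over the design adds an error of at most $\mathbb P(\text{design not regular})\to0$.

We fix such a sequence for the rest of the paper. The $X_i$ and all weights are now deterministic. Only points with $|X_i|\le2\psi_n$ enter, and $V(X_i)=V(0)+o(1)$ uniformly over them.

**Step 2 (The variance estimator).** Write
$$\hat C_V=\sum_iw_i(\zeta_i+\Delta_i)^2,\qquad w_i=ng\,W_{ig}^2(0),\qquad \Delta_i=m(X_i)-\hat m_{-i}(X_i).$$
The weight $w_i$ vanishes unless $|X_i|\le g$. Lemma B.1(b) and (c) give $\max_iw_i=O(1/(ng))$ and
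$$\sum_iw_i=\mathbf e_0^\top G_1(0,g)^{-1}G_2(0,g)\,G_1(0,g)^{-1}\mathbf e_0\longrightarrow C_V/V(0).$$
Apply F2 with $p=\min(\varsigma/2,2)>1$:
$$\mathbb E\Big|\sum_iw_i\big(\zeta_i^2-V(X_i)\big)\Big|^p=O\Big(\sum_iw_i^p\Big)=O\big((ng)^{1-p}\big)\to0 .$$
Hence
$$\sum_iw_i\zeta_i^2\xrightarrow{\ \mathbb P\ }C_V.\tag{A.1}$$

Now use Lemma B.1(c) and (d) with $x=X_i$ and $h=b$. Uniformly over $|X_i|\le g$, the squared bias and the variance of $\hat m_{-i}(X_i)$ add up to
$$\mathbb E\Delta_i^2=o(g^{2S})+O\big(1/(nb)\big)=o(1).$$
So $\mathbb E\sum_iw_i\Delta_i^2\to0$. By the triangle inequality for the weighted Euclidean norm,
$$\Big|\hat C_V^{1/2}-\Big(\sum_iw_i\zeta_i^2\Big)^{1/2}\Big|\le\Big(\sum_iw_i\Delta_i^2\Big)^{1/2}\xrightarrow{\ \mathbb P\ }0 .$$
With (A.1), this proves Proposition 1.

**Step 3 (The estimator at the selected bandwidth).** Take $t=\alpha$, define $h^*$ and $\sigma_n$ as in Section 2, and write $\hat h=\hat h(\alpha)$ and $\tilde h=\tilde h(\alpha)$. By Step 2,
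$$\hat h/h^*=(\hat C_V/C_V)^{1/(2S+1)}\xrightarrow{\ \mathbb P\ }1 .$$
The ratio $h^*/g$ is a positive constant. The rescaled grid $\mathcal H_n/g$ has mesh and first point tending to $0$, and last point tending to $\infty$. Therefore $\tilde h/h^*\to1$ in probability as well.

Define
$$T(h)=\sum_i(Kq)(X_i/h)\,\zeta_i .$$
By Lemma B.1(a), the sum $T(h^*)$ has $O(nh^*)$ nonzero terms. So the Lyapunov sum of $T(h^*)/\sqrt{nh^*}$ is $O((nh^*)^{1-\varsigma/2})\to0$. Its covariance matrix is $V(0)G_2(0,h^*)+o(1)$, which tends to $V(0)f(0)\Gamma_2$ by Lemma B.1(b). Thus F4 and Lemma B.2 give
$$T(\tilde h)/\sqrt{nh^*}\Rightarrow\mathcal N\big(0,\,V(0)f(0)\Gamma_2\big).$$

With probability tending to one, $\tilde h\in[h^*/2,2h^*]$, and Lemma B.1 is uniform over this range. Its part (b) gives $G_1(0,\tilde h)\to f(0)\Gamma_1$ in probability. Its part (d) bounds the bias by $o((h^*)^S)$, which is $o((nh^*)^{-1/2})$ by (1). Hence
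$$\sqrt{nh^*}\,\big(\hat m_{\tilde h}(0)-m(0)\big)=\frac{h^*}{\tilde h}\,\mathbf e_0^\top G_1(0,\tilde h)^{-1}\frac{T(\tilde h)}{\sqrt{nh^*}}+o_{\mathbb P}(1)\Rightarrow\mathcal N(0,C_V)\tag{A.2}$$
by Slutsky's lemma.

**Step 4 (Coverage).** By (A.2), (1) and (3),
$$\frac{\hat m_{\tilde h}(0)-m(0)}{\sigma_n}\Rightarrow\mathcal N(0,1),\qquad \frac{\hat r_\eta(\alpha)}{\sigma_n}=(1+\xi_n)\,c_\alpha\Big(\frac{\hat h}{h^*}\Big)^S\xrightarrow{\ \mathbb P\ }c_\alpha .$$
So both one-sided coverage probabilities tend to $\Phi(c_\alpha)$. By Step 1, the convergence holds unconditionally and uniformly over $\Theta_n$. Since $\Phi(c_\alpha)>1-\alpha/2$ by (2), Theorem 1 follows.

The two-sided interval misses $m(0)$ exactly when one of two disjoint one-sided misses occurs at level $\alpha/2$. Adding their probabilities gives Corollary 1. $\square$

**Proof of Theorem 2.** Keep the notation above. Since $1/(ng)=g^{2S}$, Lemma B.1(c) and (d) give $\hat m_g(0)-m(0)=O_{\mathbb P}(g^S)$. Put
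$$a_i=m(X_i)-m(0),\qquad D=\sum_iw_ia_i^2,\qquad R=\sum_iw_ia_i\zeta_i .$$
Then $\mathbb ER^2=O(D/(ng))$. Reading $0/0$ as $0$, we obtain $D+2R\ge-R^2/D=o_{\mathbb P}(1)$. By (A.1),
$$\sum_iw_i(\zeta_i+a_i)^2=\sum_iw_i\zeta_i^2+D+2R\ge C_V-o_{\mathbb P}(1).$$
Also $Y_i-\hat m_g(0)=\zeta_i+a_i-(\hat m_g(0)-m(0))$ and $\sum_iw_i=O(1)$. The triangle inequality therefore gives $\hat C_{V,0}^{1/2}\ge C_V^{1/2}-o_{\mathbb P}(1)$. Hence $\hat r(t)/g^S\to\infty$ in probability, and Step 1 completes the proof. $\square$

## Appendix B: Technical Lemmas

Both lemmas refer to the sequence of regular designs fixed in Step 1. For an interval $J$, let $N(J)=\#\{j:X_j\in J\}$ and let $|J|$ be its length.

**Lemma B.1.** *The following hold uniformly over $x\in\mathcal X$ with $|x|\le\psi_n$ and over $b/\log n\le h\le\psi_n$.*

*(a) $N(J)=nf(0)\,|J\cap\mathcal X|+o(nh)$, uniformly over intervals $J\subset[x-h,x+h]$.*

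*(b) $G_k(0,h)\to f(0)\Gamma_k$ for $k=1,2$.*

*(c) For large $n$, the weights $W_j$ of the fit at $x$ with bandwidth $h$ are well defined, with or without any one observation deleted. They satisfy*
$$\max_j|W_j|=O\big(1/(nh)\big),\qquad \sum_j|W_j|=O(1),\qquad \sum_jW_j^2=O\big(1/(nh)\big).$$

*(d) If also $|x|+h\le\psi_n$, these weights satisfy $\sum_jW_jm(X_j)-m(x)=o\big((|x|+h)^S\big)$.*

**Lemma B.2.** *If $\tilde h>0$ is any random bandwidth with $\tilde h/h^*\to1$ in probability, then $T(\tilde h)-T(h^*)=o_{\mathbb P}(\sqrt{nh^*})$.*

Both proofs reduce kernel sums to sums over intervals. Let $\phi$ be Lipschitz on $[-1,1]$ and zero elsewhere. Let $\mu_\phi$ be the finite signed measure on $[-1,1]$ with density $-\phi'$ and an atom $\phi(1)$ at $1$. Since $\phi(u)=\phi(1)-\int_u^1\phi'$ on $[-1,1]$,
$$\phi(u)=\int\mathbf 1\{-1\le u\le s\}\,\mu_\phi(ds)\qquad\text{for every }u\in\mathbb R.\tag{B.1}$$

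**Proof of Lemma B.1.** Regularity gives $N(J)=n\int_Jf+O(n^{3/5})$. Here $n^{3/5}=o(nh)$, because $nh\ge n^{2/3}/\log n$. Continuity of $f$ at $0$ now proves (a).

Let $\phi$ be an entry of $K^kqq^\top$. By (B.1), part (a) and Fubini's theorem,
$$\frac1{nh}\sum_j\phi\Big(\frac{X_j-x}h\Big)=\int\frac{N([x-h,\,x+sh])}{nh}\,\mu_\phi(ds)=f(0)\int_{-\tau}^1\phi(u)\,du+o(1).$$
Here $[-\tau,1]=\{u\in[-1,1]:x+hu\in\mathcal X\}$ for large $n$. Thus $\tau=1$ in the interior case and $\tau=\min(x/h,1)$ in the boundary case. At $x=0$ we have $[-\tau,1]=\mathcal X$, which proves (b).

In general $[-\tau,1]\supset\mathcal X$. Since $K\ge0$, the matrix $\int_{-\tau}^1Kqq^\top$ dominates the positive definite matrix $\Gamma_1$. So $G_1(x,h)$ has a uniformly bounded inverse for large $n$. This remains true after deleting an observation, which changes the matrix by $O(1/(nh))$. Each weight is therefore $O(1/(nh))$, and by (a) only $O(nh)$ weights are nonzero. This proves (c).

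By their definition, the weights satisfy $\sum_jW_j\,q((X_j-x)/h)=\mathbf e_0$. They therefore reproduce polynomials of degree at most $S$, including $p_m$. Applying Assumption 2 to $m-p_m$ gives
$$\Big|\sum_jW_jm(X_j)-m(x)\Big|\le\Big(1+\sum_j|W_j|\Big)M_S\,r_S(\psi_n)\,(|x|+h)^S .$$
Since $r_S(\psi_n)\to0$, this proves (d). $\square$

**Proof of Lemma B.2.** Fix $\delta\in(0,1)$ and write $Z(J)=\sum_{j:X_j\in J}\zeta_j$. For $|y|\le h^*$, let $\omega(y)$ be the maximum of $|Z(J)|$ over all intervals $J\subset[y-\delta h^*,\,y+\delta h^*]$.

By Lemma B.1(a) with $x=0$ and $h=2h^*$, each such window contains at most $3\delta f(0)nh^*$ design points once $n$ is large. List these points in increasing order. Every $Z(J)$ is then a difference of two partial sums of the corresponding $\zeta_j$. So F3 gives
$$\sup_{|y|\le h^*}\mathbb E\,\omega(y)\le C\sqrt{\delta\,nh^*}\tag{B.2}$$
for large $n$, with $C$ independent of $\delta$.

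Let $\phi$ be a coordinate of $Kq$, and let $T_\phi$ be the corresponding coordinate of $T$. By (B.1),
$$T_\phi(h)=\int Z([-h,sh])\,\mu_\phi(ds).$$
If $|h-h^*|\le\delta h^*$, each endpoint of $[-h,sh]$ lies within $\delta h^*$ of the corresponding endpoint of $[-h^*,sh^*]$. Hence, simultaneously for all such $h$,
$$|T_\phi(h)-T_\phi(h^*)|\le\int\big(\omega(-h^*)+\omega(sh^*)\big)\,|\mu_\phi|(ds).$$
By (B.2), the right side has expectation at most $C'\sqrt{\delta\,nh^*}$, with $C'$ independent of $\delta$. Moreover $|\tilde h-h^*|\le\delta h^*$ with probability tending to one. Markov's inequality therefore yields, for every $\epsilon>0$,
$$\limsup_{n\to\infty}\mathbb P\Big(|T_\phi(\tilde h)-T_\phi(h^*)|>\epsilon\sqrt{nh^*}\Big)\le C'\sqrt\delta/\epsilon .$$
Letting $\delta\downarrow0$ completes the proof. $\square$
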